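\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\lucbrank}{\texttt{LUCBRank}}
\newcommand{\I}{\mathcal{I}}

\title{A Short Analysis of Adaptive Sampling for Coarse Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \emph{coarse ranking}, in which $K$ items must be sorted into $c$
clusters of given sizes from noisy samples. Katariya, Jain, Sengupta, Evans and
Nowak stated an upper bound $B$, in terms of Chernoff information, on the sample
complexity of their algorithm \lucbrank. We give a short, self-contained proof
with the same constants. It uses one martingale and is otherwise deterministic.
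We also show that the original statement needs a correction. The published
pseudocode takes at most $\max\{B,6cK\}$ samples with the stated confidence, and
a term of order $cK$ cannot be avoided. Under the accounting implicit in the
original proof, where estimates are refreshed after each pair of samples and the
initial samples are not counted, we obtain exactly $B$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

We study how many samples are needed to sort items into an ordered list of
clusters whose sizes are fixed in advance. This task, called \emph{coarse
ranking}, arises when human raters score many items and only the quantile of each
item matters. Its special cases include selecting the best item, selecting the
top $m$ items, and sorting completely.

\citet{katariya2018} proposed the algorithm \lucbrank{} for this task. Their main
result (their Theorem~2) bounds its sample complexity by a sum over items, where
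each item costs the inverse of its Chernoff information from the nearest cluster
boundary. The proof rests on five lemmas, a proposition and a corollary. The
proposition and two deviation inequalities are taken from the analysis of
\texttt{KL-LUCB} \citep{kaufmann2013} and are not reproved.

This paper makes three contributions. First, we explain why a single good event
controls the whole run of the algorithm (Section~\ref{sec:motivation}). Second,
we derive the sample complexity bound, with its original constants, from three
short lemmas that we prove in full (Section~\ref{sec:complexity} and the
Appendix). The only outside results we need are the inequalities of Ville and
Pinsker. Finally, we show that the bound is false when read literally, because
the original count omits two kinds of samples. Our theorem accounts for both, and
the correction is of the right order (Section~\ref{sec:lower}).

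\section{Related Work}
\label{sec:related}

We discuss the work closest to our result and the sources of the ideas we use.

\subsection{Coarse Ranking}

\citet{heckel2019} partition items by rank from pairwise comparisons, using an
elimination algorithm. \citet{katariya2018} add an error tolerance and sample
according to confidence bounds. \citet{karpov2020} study coarse ranking with few
rounds of adaptivity, and \citet{gharat2024} ask for a given number of
representatives from each cluster. These later bounds concern other algorithms.
We know of no other proof of the bound for \lucbrank, and of no earlier
correction to it.

\subsection{Relation to Bandits}

The plan of fixing a threshold between two clusters, and charging each step to an
arm whose confidence interval covers it, is due to \citet{kalyanakrishnan2012}.
\citet{kaufmann2013} carried it over to KL intervals and introduced Chernoff
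information into the analysis. The three-point claim in our
Lemma~\ref{lem:interval} is a variant of their Proposition~1. The use of the
min--max formula for Chernoff information to limit the samples of an arm with a
valid interval appears in \citet[Appendix~B]{tanczos2017}, for best-arm
identification with a different algorithm and unspecified constants.

Our martingale is the binomial mixture of \citet{robbins1970}; see also
\citet{lai1976}, and \citet{kaufmann2021} for mixtures in bandit problems. It
replaces a peeling inequality in the style of \citet{garivier2011}. The
calculation in Lemma~\ref{lem:constant} follows the upper-bound half of Lemma~5
of \citet{katariya2018}. Our contribution is the short route through these ideas,
together with the corrected count and the examples showing that it is needed.

\section{Motivation}
\label{sec:motivation}

The original proof controls two kinds of failure. An interval may miss its arm's
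mean, or an arm may be sampled many times while its interval still covers a
threshold. The second failure is handled by a separate deviation inequality, a
union bound over arms and boundaries, a monotonicity lemma for Chernoff
information, and a lower bound on the root of a transcendental equation.

None of this is needed, because the second failure cannot occur without the
first. Suppose the interval $\{q: N d(\hat p,q)\le\beta\}$ contains both the mean
$p$ and a threshold $b$. Then
\[
  \beta \;\ge\; N\max\{d(\hat p,p),\,d(\hat p,b)\} \;\ge\; N d^*(p,b),
\]
where $d$ is the KL-divergence and $d^*$ is the Chernoff information. The first
failure is excluded at all times at once by a mixture martingale, so there is no
series to sum either.

It remains to count samples, and this takes some care. The original count leaves
out the $K$ initial samples. It also assumes that an arm is selected at most $n$
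times while its recorded number of samples is at most $n$. That is true if the
records are refreshed after each pair of samples. The published pseudocode,
however, serves all active boundaries before refreshing, and one arm can be
selected by all of them. The resulting overshoot is at most $c-2$ per arm, and we
keep track of it.

\section{Setting}
\label{sec:setting}

There are $K$ arms with independent Bernoulli rewards and unknown means
$p_1\ge\dots\ge p_K$. We are given $c\ge2$, integers
$0=\kappa_0<\kappa_1<\dots<\kappa_c=K$, a tolerance $\epsilon\in[0,1]$ and a
failure probability $\delta\in(0,1)$. Cluster $g$ consists of the arms
$\kappa_{g-1}+1,\dots,\kappa_g$. For $1\le i\le c-1$, boundary $i$ lies between
clusters $i$ and $i+1$, and we call it \emph{adjacent} to the arms in these two
clusters.

Write $d(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$, with the usual conventions
at $0$ and $1$. This function is convex in each argument, vanishes when $x=y$,
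and satisfies $d(1-x,1-y)=d(x,y)$. We use two classical facts.
\begin{itemize}
\item \emph{Pinsker's inequality:} $d(x,y)\ge2(x-y)^2$.
\item \emph{Ville's inequality} \citep{ville1939}: if $(M_n)$ is a nonnegative
martingale with $M_0=1$, then $\P(\exists n: M_n\ge\lambda)\le1/\lambda$ for
every $\lambda>0$.
\end{itemize}

\section{Algorithm}
\label{sec:algorithm}

We use the exploration rate of \citet{katariya2018}. For $\alpha>1$ and
$k_1>\left(\frac{c-1}{2}\right)^\alpha+\frac{2e}{\alpha-1}+\frac{4e}{(\alpha-1)^2}$,
let
\[
  f(t)=\frac{k_1Kt^\alpha}{\delta},\qquad \beta(t)=\log f(t)+\log\log f(t).
\]
At the start of round $t$, arm $a$ has $N_a(t)$ samples, empirical mean
$\hat p_a(t)$, and confidence interval
\[
  \I_a(t)=[L_a(t),U_a(t)]
  =\{q\in[0,1]: N_a(t)\,d(\hat p_a(t),q)\le\beta(t)\}.
\]
Let $J_i(t)$ consist of the $\kappa_i$ empirically best arms. The \emph{critical
pair} at boundary $i$ is
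\[
  l^i_t\in\operatorname*{arg\,min}_{a\in J_i(t)}L_a(t),\qquad
  u^i_t\in\operatorname*{arg\,max}_{a\notin J_i(t)}U_a(t).
\]
Ties may be broken by any rule. Our upper bound also holds if the pairs in round
$1$ are arbitrary pairs of distinct arms, so $\beta(1)$ plays no part in it.

\begin{algorithm}[ht]
\caption{\lucbrank, serving up to $r$ boundaries per round}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Sample every arm once. Set $t\gets1$ and $C\gets\{1,\dots,c-1\}$.
\WHILE{$C\ne\varnothing$}
  \STATE Choose any $\min(r,|C|)$ boundaries $i\in C$. For each, sample $l^i_t$
  and $u^i_t$.
  \STATE Set $t\gets t+1$. Refresh the counts, means, intervals and critical pairs.
  \STATE Remove from $C$ every $i$ with $U_{u^i_t}(t)-L_{l^i_t}(t)<\epsilon$.
\ENDWHILE
\STATE Output the arms in decreasing order of empirical mean.
\end{algorithmic}
\end{algorithm}

The \emph{published} algorithm is Algorithm~\ref{alg:main} with $r=c-1$. We call
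the choice $r=1$ the \emph{sequential} algorithm; it refreshes after every pair.
The two coincide when $c=2$.

\section{Analysis}
\label{sec:analysis}

Theorem~\ref{thm:main} gives the upper bound, and Proposition~\ref{prop:lower}
shows that its departures from the original statement are necessary. The proofs
are collected in the Appendix.

\subsection{Sample Complexity}
\label{sec:complexity}

\textbf{Chernoff Information}: For $x,y\in[0,1]$, let
\begin{equation}
  d^*(x,y)=\min_{z\in[0,1]}\max\{d(z,x),\,d(z,y)\}.
  \label{eq:chernoff}
\end{equation}
This agrees with the definition as the common value $d(z^*,x)=d(z^*,y)$ at the
crossing point $z^*$ between $x$ and $y$, since moving $z$ away from $z^*$
increases one of the two divergences.

Fix any thresholds $b_i\in[p_{\kappa_i+1},p_{\kappa_i}]$ for $1\le i\le c-1$, and
note that $b_1\ge\dots\ge b_{c-1}$. Define
\[
  \Delta(a)=\min_{j\text{ adjacent to }a}d^*(p_a,b_j),\qquad
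  h_a=\frac1{\max\{\Delta(a),\,\epsilon^2/2\}},\qquad
  H=\sum_{a=1}^K h_a .
\]
Thus $H$ is the quantity $H^*_{\epsilon,b}$ of \citet{katariya2018}. We assume
that it is finite, which is automatic when $\epsilon>0$.

\begin{theorem}
\label{thm:main}
Let $C_0\ge1$ satisfy
$C_0\ge\left(1+\frac1e\right)\left(\alpha\log C_0+1+\frac\alpha e\right)$, and put
\[
  B=2C_0H\log\left(\frac{k_1K(2H)^\alpha}{\delta}\right).
\]
Let $\tau$ be the total number of samples, including the $K$ initial ones.
\begin{enumerate}
\item[(a)] The published algorithm satisfies
$\P(\tau\le\max\{B,6cK\})\ge1-\delta$.
\item[(b)] The sequential algorithm satisfies $\P(\tau-K\le B)\ge1-\delta$.
\end{enumerate}
\end{theorem}

Theorem~2 of \citet{katariya2018} asserts the bound $B$. Part (a) is exactly that
assertion whenever $B\ge6cK$. Part (b) is that assertion on every instance, under
the accounting that its proof presupposes.

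\subsection{Lower Bounds for the Algorithm}
\label{sec:lower}

For the following examples, fix $\epsilon=\frac12$, $\delta=0.1$, $\alpha=2$,
$k_1=c^2+17$ and $C_0=9$. These values satisfy all of the conditions above.

\begin{prop}
\label{prop:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Let $c\le K/2$, let $\kappa_i=i$ for $i<c$, and let all means be at
most $1/(2cK)$. Then $B=O(K\log K)$, but the published algorithm, with ties
broken in favor of the smallest index, has $\P(\tau\ge cK)\ge\frac12$.
\item[(b)] For $c=2$ and every $K\ge2$, there are means and a threshold for which
$B=O(\log K)$, while $\tau\ge K$ on every run.
\end{enumerate}
\end{prop}

Take $c=\lfloor K/2\rfloor$ and $K$ large in part (a). The bound $B$ then fails
for the published algorithm, whether or not the initial samples are counted, and
the term $6cK$ is tight up to its constant. Part (b) shows that the initial
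samples must be excluded in Theorem~\ref{thm:main}(b).

\subsection{Remarks}

\begin{itemize}
\item On any fixed instance, $B\ge6cK$ once $\delta$ is small enough. It holds
for every $\delta$ if $H\ge cK/e$, since the proof of Lemma~\ref{lem:constant}
gives $B\ge6eH$.
\item The condition $C_0\ge1$ is implicit in the original statement. The other
condition on $C_0$ also has solutions arbitrarily close to $0$, and these cannot
give a valid bound.
\item Theorem~\ref{thm:main} allows $\epsilon=0$. This is the value used in the
experiments of \citet{katariya2018}, although their theorem assumes $\epsilon>0$.
\item Their PAC guarantee and their lower bound for arbitrary algorithms are
separate results, which we neither use nor reprove.
\end{itemize}

\section{Conclusion}

The sample complexity of \lucbrank{} follows from one martingale inequality, one
comparison of two intervals, and a count. The count also exposes a cost of order
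$cK$ for serving all boundaries at once, which is avoided by refreshing after
each pair. Our example of this cost uses a fixed tie-breaking order. We do not
know whether the cost persists when each boundary breaks ties independently at
random.

\section{Appendix}

\subsection{Confidence Intervals}

We first record what we need from $k_1$. For real $t\ge2$, the inequality
$2^{\alpha-1}\ge\alpha-1$ gives
$k_1t^{\alpha-1}\ge k_12^{\alpha-1}\ge\frac{c-1}2+2e\ge\frac{c+9}2$. Hence
$f(t)\ge(c+9)Kt/(2\delta)\ge22>e^3$. So $\beta$ is increasing on $[2,\infty)$, and
\begin{equation}
  \log f(t)\ge3,\qquad
  e^{\beta(t)}=f(t)\log f(t)\ge\frac{cKt}{\delta}\qquad(t\ge2).
  \label{eq:rate}
\end{equation}

Let $W$ be the event that $p_a\in\I_a(t)$ for every arm $a$ and every $t\ge2$
that the algorithm reaches. The next lemma is the only probabilistic step in the
proof of Theorem~\ref{thm:main}.

\begin{lemma}
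\label{lem:coverage}
$\P(W)\ge1-\delta$.
\end{lemma}

\begin{proof}
An arm with mean $0$ or $1$ is estimated exactly, so fix an arm $a$ with mean
$p\in(0,1)$. Generate its rewards in advance, let $S_n$ be the sum of the first
$n$, and put $z_n=S_n/n$. By the beta integral,
\[
  M_n:=\int_0^1\frac{q^{S_n}(1-q)^{n-S_n}}{p^{S_n}(1-p)^{n-S_n}}\,dq
  =\frac{1}{(n+1)\binom n{S_n}p^{S_n}(1-p)^{n-S_n}}
  \ge\frac{e^{n\,d(z_n,p)}}{n+1},
\]
where the last step uses $\binom n{S_n}z_n^{S_n}(1-z_n)^{n-S_n}\le1$. As an
average of likelihood ratios, $M_n$ is a nonnegative martingale with $M_0=1$. By
Ville's inequality, with probability at least $1-\delta/K$,
\[
  n\,d(z_n,p)\le\log\frac{K(n+1)}\delta\qquad\text{for all }n\ge1.
\]
An arm is sampled at most $c-1$ times per round, so
$N_a(t)+1\le2+(c-1)(t-1)\le ct$. Taking $n=N_a(t)$ and using \eqref{eq:rate}
gives $p\in\I_a(t)$ for all $t\ge2$. A union bound over the $K$ arms completes
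the proof.
\end{proof}

\subsection{Sample Complexity}

We now show that every pair sampled after the first round contains an arm with
few samples.

\begin{lemma}
\label{lem:interval}
On $W$, if boundary $i$ is served in a round $t\ge2$, then some
$a\in\{l^i_t,u^i_t\}$ satisfies $N_a(t)\le h_a\beta(t)$.
\end{lemma}

\begin{proof}
Drop $t$ from the notation, and write $l,u$ for the critical pair. We have
$\hat p_u\le\hat p_l$. Since the boundary has not been removed,
$U_u-L_l\ge\epsilon\ge0$.

The set $J_i\cup\{u\}$ has $\kappa_i+1$ arms, so one of them has mean at most
$b_i$. The set $J_i^c\cup\{l\}$ has $K-\kappa_i+1$ arms, so one of them has mean
at least $b_i$. By $W$ and the choice of $l$ and $u$,
\begin{equation}
  \min(L_l,L_u)\le b_i\le\max(U_l,U_u).
  \label{eq:hull}
\end{equation}

We claim that \emph{one of $\I_l,\I_u$ contains all three points $L_l$, $U_u$ and
$b_i$}. The reflection $q\mapsto1-q$ exchanges the roles of $l$ and $u$, so we may
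assume $N_l\le N_u$. Then $U_u\le U_l$. This is clear if $U_u\le\hat p_l$.
Otherwise $\hat p_u\le\hat p_l<U_u$, and it follows from
\[
  N_l\,d(\hat p_l,U_u)\le N_u\,d(\hat p_u,U_u)\le\beta .
\]
Now \eqref{eq:hull} gives $b_i\le U_l$. If $b_i\ge L_l$, then $\I_l$ contains the
three points. If $b_i<L_l$, then \eqref{eq:hull} gives $L_u\le b_i<L_l\le U_u$,
and $\I_u$ contains them. This proves the claim.

Let $a$ be the arm given by the claim. One of $L_l,U_u$ is at distance at least
$\epsilon/2$ from $\hat p_a$, so Pinsker's inequality gives
$\beta\ge N_a\epsilon^2/2$.

The interval $\I_a$ also contains $p_a$ and $b_i$. Between these two points lies
a threshold $b_j$ with $j$ adjacent to $a$: if $a$ is in cluster $g$, take $j=g$
when $i\ge g$, and $j=g-1$ otherwise. Hence $b_j\in\I_a$, and by
\eqref{eq:chernoff},
\[
  \beta\ge N_a\max\{d(\hat p_a,p_a),\,d(\hat p_a,b_j)\}
  \ge N_a\,d^*(p_a,b_j)\ge N_a\Delta(a).
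\]
The two bounds together give $N_a\le h_a\beta$.
\end{proof}

The last lemma only serves to match the constant in $B$.

\begin{lemma}
\label{lem:constant}
If $T\ge B/2$, then $T\ge6$ and $H\beta(T)\le\frac23T$.
\end{lemma}

\begin{proof}
If $b_1\ge\frac12$, then $\Delta(1)\le d(p_1,b_1)\le d(1,b_1)\le\log2$. Otherwise
$b_{c-1}<\frac12$, and symmetrically $\Delta(K)\le\log2$. Since $\epsilon\le1$, we
get $H\ge1$ in both cases. So $\Lambda:=\log f(2H)\ge3$ by \eqref{eq:rate}.

Write $T=xH\Lambda$, where $x\ge C_0$. The function
$\phi(y)=y-(1+\frac1e)(\alpha\log y+1+\frac\alpha e)$ is convex, negative at $1$
and at $e$, and nonnegative at $C_0\ge1$. Hence $x>e$ and $\phi(x)\ge0$. In
particular $T\ge6$. Using $\Lambda\ge3$ and $\log y\le y/e$, and then
$\alpha\log x\ge1$,
\[
  \log f(T)=\Lambda+\alpha\log x+\alpha\log\frac\Lambda2
  \le\Lambda\left(1+\frac{\alpha\log x}3+\frac\alpha{2e}\right)
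  \le\frac23\Lambda\left(\alpha\log x+1+\frac\alpha e\right).
\]
Therefore $\beta(T)\le(1+\frac1e)\log f(T)\le\frac23x\Lambda=\frac{2T}{3H}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:coverage}, it suffices to prove both bounds on $W$. Fix a real
$T\ge B/2$, and let $P$ be the number of pairs sampled in rounds $t\le T$. Round
$1$ contributes at most $r$ pairs. Charge each of the others to the arm given by
Lemma~\ref{lem:interval}.

Consider the last round $t\le T$ in which arm $a$ is charged. Each earlier charge
came with a new sample of $a$, so the earlier charges number at most
$N_a(t)-1\le h_a\beta(T)-1$. Round $t$ adds at most $r$ more. Thus arm $a$
receives at most $h_a\beta(T)+r-1$ charges, and this bound also holds for an arm
that is never charged. Summing over the arms and applying
Lemma~\ref{lem:constant},
\[
  P\le r+H\beta(T)+K(r-1)\le\tfrac23T+r+K(r-1).
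\]
\begin{enumerate}
\item[(a)] For $r=c-1$, take $T=\max\{B/2,\,3cK\}$. Since $r\le K$, we get
$P\le\frac23T+(c-1)K\le T-K$.
\item[(b)] For $r=1$, take $T=B/2$. Since $T\ge6$, we get
$P\le\frac23T+1\le T-1$.
\end{enumerate}
In both cases $P<\lfloor T\rfloor$. Every round samples at least one pair, so the
algorithm stops before round $\lfloor T\rfloor$, and $\tau=K+2P$. This gives
$\tau\le2T=\max\{B,6cK\}$ in case (a), and $\tau-K\le2T=B$ in case (b). \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

(a) We have $H\le2K/\epsilon^2=8K$, so $B=O(K\log K)$. With probability at least
$\frac12$, no reward equal to $1$ appears among the first $cK$ samples. It
therefore suffices to show that the run in which all rewards are $0$ takes at
least $cK$ samples.

In that run, $J_i(t)=\{1,\dots,i\}$ and $\I_a(t)=[0,\,1-e^{-\beta(t)/N_a(t)}]$.
Let $A=\{c,\dots,K\}$, which is disjoint from every $J_i(t)$. An arm of $A$ can be
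sampled in round $t$ only as some $u^i_t$. It must then be the maximizer of
$U_a(t)$ over $A$ with the smallest index, so each round samples at most one arm
of $A$.

Hence, for $2\le t\le|A|$, some $a\in A$ still has $N_a(t)=1$. For this arm
$U_a(t)=1-e^{-\beta(t)}>\epsilon$. All lower bounds are $0$, so no boundary is
removed. The first $|A|\ge K/2$ rounds therefore serve all $c-1$ boundaries, and
$\tau\ge K+2(c-1)|A|\ge cK$.

(b) Take $\kappa_1=1$, $p_1=b_1=1-\eta$ and $p_2=\dots=p_K=\eta$. Then $h_1=8$.
For $a\ge2$, we have $\Delta(a)=d(\frac12,\eta)\to\infty$ as $\eta\to0$. So
$H\le9$ for small enough $\eta$, which gives $B=O(\log K)$. The initialization
alone takes $K$ samples. \qed

\end{document}
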